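\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Hom}{Hom}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Can}{\mathcal{C}}
\newcommand{\Fl}{\mathrm{Fl}}
\numberwithin{equation}{section}

\begin{document}

\title[Branchings for Normal Structured Matrices]{On the number of branchings needed to compute canonical forms of normal and structured matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The topological complexity, that is, the least number of branchings in an algorithm with continuous operations, is determined for computing a unitary structure-preserving transformation of a normal (skew-)Hamiltonian or per(skew)-Hermitian matrix of order $2n$ to canonical form. For matrices of norm at most one and accuracy $\varepsilon\le 1/(10(n+1))$ it is exactly $n^2$. For every $\varepsilon\le1$ it is at least $\lfloor n^2/2\rfloor$. Bounds for unstructured normal matrices are given for comparison.
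\end{abstract}

\maketitle

\section{Introduction}

Let $J=\left[\begin{smallmatrix}0&I_n\\-I_n&0\end{smallmatrix}\right]$, let $F_m$ be the $m\times m$ matrix with ones on the antidiagonal and zeros elsewhere, and let $F=F_{2n}$. A matrix $A\in\C^{2n\times2n}$ is called
\begin{align*}
&\text{Hamiltonian if }(JA)^H=JA, &&\text{skew-Hamiltonian if }(JA)^H=-JA,\\
&\text{per-Hermitian if }(FA)^H=FA, &&\text{perskew-Hermitian if }(FA)^H=-FA.
\end{align*}
The first two structures are preserved by the unitary symplectic matrices, which are the unitary matrices commuting with $J$. The other two are preserved by the unitary perplectic matrices, which are those commuting with $F$. We write $\G$ for the relevant group. The spectrum is symmetric about the imaginary axis in the Hamiltonian and perskew-Hermitian cases, and about the real axis otherwise. We call this line \emph{the axis}.

Begovi\'c Kova\v{c}, Fa{\ss}bender and Saltenberger \cite{BFS} show that each normal Hamiltonian matrix $A$ admits a $Z\in\G$ with
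\begin{equation}\label{eq:canH}
Z^HAZ=\begin{bmatrix}D_1&0&0&0\\0&D_2&0&D_3\\0&0&-D_1^H&0\\0&-D_3&0&D_2\end{bmatrix},
\end{equation}
where the $D_j$ are diagonal, $D_2$ is purely imaginary and $D_3$ is real. For a normal per-Hermitian matrix they obtain
\begin{equation}\label{eq:canP}
Z^HAZ=\diag(D,\,X,\,F_{n_1}D^HF_{n_1}).
\end{equation}
Here $D$ is diagonal of order $n_1$ with nonreal diagonal entries, and $X$ is real, symmetric, persymmetric and zero outside its diagonal and antidiagonal. Multiplication by $\imath$ gives the forms for the remaining two classes. They also outline an algorithm which, following Goldstine and Horwitz \cite{GH}, treats the Hermitian part of a Hamiltonian matrix first and the skew-Hermitian part afterwards.

Such an algorithm takes decisions. It has to settle which eigenvalues of the Hermitian part vanish, which ones coincide, and how the eigenvectors are scaled. Here we ask how far the number of decisions can be reduced by any method at all.

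We use Smale's notion of topological complexity \cite{Sma}, with arbitrary continuous operations. An \emph{algorithm} is a finite rooted tree. A computation node has one child and evaluates a function of the input and of earlier results; any function which is continuous on its domain is allowed. A \emph{branching} has two children and compares a computed real number with zero. Each leaf returns a computed matrix. Let $\Can$ be the set of matrices in canonical form and $\|\cdot\|$ the spectral norm. For $\varepsilon>0$ we call $Z$ an \emph{$\varepsilon$-solution} for $A$ if
\[
Z\in\G\qquad\text{and}\qquad\|Z^HAZ-C\|<\varepsilon\quad\text{for some }C\in\Can .
\]
For a compact set $\X$ of inputs, $\tau_\varepsilon(\X)$ is the least number of branchings in an algorithm which returns an $\varepsilon$-solution for every $A\in\X$.

Fix one of the four classes and let $\X$ consist of all its normal matrices of norm at most one. Our main result is
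\[
\tau_\varepsilon(\X)=n^2\qquad\text{for all }n\ge1\text{ and }\varepsilon\le\frac1{10(n+1)}.
\]
The optimum is attained by treating the Hermitian part first, as in \cite{BFS}, together with a suitable choice of eigenvectors. In this respect their approach cannot be improved.

We also locate the source of the cost. On compact sets of matrices with simple eigenvalues, $n(n-1)$ branchings suffice. On compact sets of matrices without eigenvalues on the axis, $(n-1)(n+2)/2$ suffice. So the eigenvalues on the axis, for which \eqref{eq:canH} and \eqref{eq:canP} were designed, asymptotically double the count. Lowering the accuracy helps little: no branching is needed for $\varepsilon>1$, but at least $\lfloor n^2/2\rfloor$ are needed for every $\varepsilon\le1$.

The closest earlier results concern the roots of a complex polynomial of degree $d$. Smale \cite{Sma} gave the first lower bound, and Vassiliev \cite{Vas} showed that the exact value at high accuracy is $d-1$ if $d$ is a prime power. For other degrees see \cite{Aro,DPS}. Whether a family of normal matrices can be diagonalized continuously, that is, with no branching, is studied in \cite{FP,GP}. Work on the arithmetic and bit complexity of diagonalization is surveyed in \cite{Sri}. We know of no earlier bound on the number of branchings for the structured forms.

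The passage from algorithms to covers is due to Smale, and the cup product argument to Schwarz \cite{Sch}. Its use on complex flag manifolds is classical, cf.\ \cite{Ber}, and the resulting lower bound $\binom m2$ for Hermitian matrices of order $m$ should be regarded as folklore. Sorting points lexicographically and counting ties is the idea behind the cells of Fox and Neuwirth \cite{FN}. The lower bounds of Smale and Vassiliev use only inputs with simple roots, and here that cannot give more than $n(n-1)$. We obtain the missing $n$ branchings from relative cohomology classes which record the collision of two eigenvalues on the axis. The matching upper bound covers all multiplicities.

Section~\ref{sec:tools} relates branchings to covers. The lower bounds are derived in Section~\ref{sec:lower} and the optimal algorithm in Section~\ref{sec:upper}. Section~\ref{sec:unstructured} deals with unstructured normal matrices.

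\section{Branchings and continuous transformations}\label{sec:tools}

In this section $\G$ may also be the full unitary group, and $\Can$ may be any set of matrices.

\subsection{Algorithms and covers}
An algorithm with $b$ branchings has $b+1$ leaves, and its output is continuous on the set of inputs which reach a given leaf. Thus $\X$ is a union of $b+1$ subsets, each carrying a continuous $\varepsilon$-solution.

Let $\mathcal T\subseteq\X$ be any subset with a continuous $\varepsilon$-solution $Z$. We show that some relatively open set containing $\mathcal T$ also has one. On the nonsingular matrices in the linear span of $\G$, the unitary polar factor is continuous and lies in $\G$. Hence for each $A\in\mathcal T$ there are $r_A,\rho_A>0$ with two properties.
\begin{enumerate}
\item If $\|A'-A\|<r_A$ and $Z'\in\operatorname{span}\G$ satisfies $\|Z'-Z(A)\|<\rho_A$, then $Z'$ is nonsingular and its polar factor is an $\varepsilon$-solution for $A'$.
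\item If $A'\in\mathcal T$ and $\|A'-A\|<2r_A$, then $\|Z(A')-Z(A)\|<\rho_A$.
\end{enumerate}
On the union of the open balls in $\X$ with centres $A$ and radii $r_A$, take a subordinate locally finite partition of unity $(\psi_A)$ and set $Z'(A')=\sum_A\psi_A(A')Z(A)$. Among the $A$ with $\psi_A(A')>0$, pick one with the largest radius. All others lie within $2r_A$ of it, so $\|Z'(A')-Z(A)\|<\rho_A$. The polar factor of $Z'$ is the required solution.

Finally, let open sets $W_0,\dots,W_b$ with continuous $\varepsilon$-solutions $Z_j$ cover $\X$. Choose a partition of unity with $\operatorname{supp}\varphi_j\subseteq W_j$. Test $\varphi_j(A)>0$ for $j=0,\dots,b-1$ in turn, return $Z_j(A)$ at the first success, and return $Z_b(A)$ if there is none. We have shown

\begin{Lemma}\label{lem:cover}
For compact $\X$ the following are equivalent.
\begin{enumerate}
\item $\tau_\varepsilon(\X)\le b$.
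\item $\X$ is a union of $b+1$ subsets with continuous $\varepsilon$-solutions.
\item $\X$ is a union of $b+1$ relatively open subsets with continuous $\varepsilon$-solutions.
\end{enumerate}
\end{Lemma}

If the output may differ from an $\varepsilon$-solution by a prescribed, arbitrarily small amount, then additions and multiplications suffice for the upper bound. Indeed, approximate $\varphi_j$ to within less than $1/(2b+2)$ by a polynomial $p_j$ in the real and imaginary parts of the entries. Then test $p_j>1/(2b+2)$ and return a polynomial approximation of $Z_j$ on $\operatorname{supp}\varphi_j$.

\subsection{A product criterion}
We use singular cohomology with rational coefficients; see \cite{MS} for Chern and Thom classes. Let $f:Y\to\X$ be a continuous family of inputs. Call an open set $W\subseteq Y$ \emph{solvable} if there is a continuous map $Z$ on $W$ such that $Z(y)$ is an $\varepsilon$-solution for $f(y)$.

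Suppose that open sets $W_1,\dots,W_b$ cover $Y$, that $Y_1,\dots,Y_b$ are open, and that $c_j\in H^*(Y,Y_j)$ restricts to zero in $H^*(W_j,W_j\cap Y_j)$. By excision and the exact sequence of a triple, $c_j$ comes from $H^*(Y,W_j\cup Y_j)$. The product of the $c_j$ then comes from $H^*(Y,Y)=0$. With Lemma~\ref{lem:cover} this gives a relative form of Schwarz's estimate.

\begin{Lemma}\label{lem:cup}
Let $Y_1,\dots,Y_b\subseteq Y$ be open, possibly empty. Let $c_j\in H^*(Y,Y_j)$ restrict to zero in $H^*(W,W\cap Y_j)$ for every solvable $W$. If $c_1\cdots c_b\ne0$ in $H^*(Y,\bigcup_jY_j)$, then $\tau_\varepsilon(\X)\ge b$.
\end{Lemma}

The manifold of orthogonal decompositions $\C^m=L_1\oplus\dots\oplus L_r$ with $\dim L_j=m_j$ is a complex flag manifold of complex dimension $N=\sum_{i<j}m_im_j$. We view the spaces $E_j=L_1\oplus\dots\oplus L_j$ as vector bundles over it and put
\begin{equation}\label{eq:omega}
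\omega=-\sum_{j<r}c_1(E_j).
\end{equation}
This is the hyperplane class of the Pl\"ucker--Segre embedding, so $\omega^N\ne0$. It vanishes on every set over which the $E_j$ are trivial. If all $m_j=1$, we write $\Fl_m$ for the manifold, and then $N=\binom m2$.

\subsection{Approximate eigenvectors}
Let $A$ be normal with simple eigenvalues $\lambda_j$ at mutual distance at least $1$, and let $\pi_j$ be the orthogonal projectors onto its eigenlines. Suppose that $\|U^HAU-D\|<1/10$, where $U=[u_1\ \cdots\ u_m]$ is unitary and $D=\diag(d_1,\dots,d_m)$.

Then $\|(A-d_kI)u_k\|<1/10$. So $d_k$ is within $1/10$ of some $\lambda_j$ and farther than $9/10$ from the other eigenvalues. Consequently $s=\|(I-\pi_j)u_k\|<1/9$, and the normalized vector $\pi_ju_k/\|\pi_ju_k\|$ is within $\sqrt2\,s<1/6$ of $u_k$. As $\sum_k\|\pi_ju_k\|^2=1$, different columns belong to different $j$. This proves

\begin{Lemma}\label{lem:vectors}
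In this situation there is a unique permutation $\kappa$ with $\|\pi_ju_{\kappa(j)}\|^2>1/2$ for all $j$. With $a_j=\pi_ju_{\kappa(j)}/\|\pi_ju_{\kappa(j)}\|$ we have
\[
|d_{\kappa(j)}-\lambda_j|<\tfrac1{10},\qquad\|a_j-u_{\kappa(j)}\|<\tfrac16 .
\]
If $U$ and the $\pi_j$ vary continuously, then $\kappa$ is locally constant and the $a_j$ are continuous.
\end{Lemma}

\section{Lower bounds for normal structured matrices}\label{sec:lower}

\subsection{A common block form}
Let $\Gamma=\imath J$ in the symplectic case and $\Gamma=F$ in the perplectic case, so that $\Gamma=\Gamma^H=\Gamma^{-1}$. After multiplying skew-Hamiltonian and per-Hermitian matrices by $\imath$, each of the four classes is given by $H^H=-\Gamma H\Gamma$, and the axis is the imaginary axis.

The vectors $e_j^\pm=(e_j\pm\Gamma e_j)/\sqrt2$, $j=1,\dots,n$, form an orthonormal basis in which $\Gamma=\diag(I_n,-I_n)$. From now on we use this basis. Then
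\begin{equation}\label{eq:block}
H=\begin{bmatrix}\imath P&R\\R^H&\imath S\end{bmatrix},\qquad P=P^H,\quad S=S^H,
\end{equation}
and $\G$ consists of the matrices $\diag(U,V)$ with $U,V$ unitary. The matrix $H$ is normal if and only if $PR=RS$. In that case the real parts of its eigenvalues are the singular values of $R$ and their negatives.

A matrix in canonical form leaves each plane $\operatorname{span}(e_j,\Gamma e_j)$ invariant. On the first $n_1$ planes it acts as $\diag(\lambda,-\bar\lambda)$ with respect to $e_j,\Gamma e_j$. On the others it acts as $\imath(aI+b\Gamma)$ with $a,b$ real. With respect to $e_j^+,e_j^-$ these two blocks are
\begin{equation}\label{eq:blocks}
\begin{bmatrix}\imath\im\lambda&\re\lambda\\\re\lambda&\imath\im\lambda\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}\imath(a+b)&0\\0&\imath(a-b)\end{bmatrix}.
\end{equation}
Therefore, if $\diag(U,V)$ is an $\varepsilon$-solution for $H$, then
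\begin{equation}\label{eq:real}
U^HPU,\ V^HSV,\ U^HRV\quad\text{are at distance $<\varepsilon$ from real diagonal matrices.}
\end{equation}
The lower bounds use only \eqref{eq:real}. In particular, they remain valid if the blocks \eqref{eq:blocks} may appear in any order.

For $0\le k\le n$, let $\X_k$ be the compact set of normal matrices \eqref{eq:block} with $\|H\|\le1$ and $\rank R\le k$. These have at most $2k$ eigenvalues off the axis, and $\X_n$ is the set of all normal matrices of norm at most one in the class.

\subsection{High accuracy}\label{sec:high}
Let $Y$ consist of all pairs of decompositions $(L_j),(L_j')\in\Fl_n$, together with linear maps
\[
\beta_j\in\Hom(L_j',L_j),\qquad\|\beta_j\|\le1,\qquad j=1,\dots,k.
\]
Thus $Y$ is a polydisc bundle over $\Fl_n\times\Fl_n$. Let $\pi_j$ and $\pi_j'$ be the projectors onto $L_j$ and $L'_j$, and define $H$ by
\[
P=\sum_{j=1}^nj\,\pi_j,\qquad S=\sum_{j=1}^nj\,\pi_j',\qquad R=\sum_{j=1}^k\beta_j\pi_j'.
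\]
Then $PR=RS$, $\|R\|\le1$ and $H/(n+1)\in\X_k$. We take $H/(n+1)$ as our family of inputs. For $j\le k$ the eigenvalues $\imath j\pm\|\beta_j\|$ of $H$ meet on the axis when $\beta_j=0$.

Let $\omega$ and $\omega'$ be the classes \eqref{eq:omega} of the two flag manifolds, pulled back to $Y$. Put $Y_j=\{\|\beta_j\|>1/2\}$, and let $t_j\in H^2(Y,Y_j)$ be the pullback under $\beta_j$ of the Thom class of the complex line bundle $\Hom(L_j',L_j)$. The product $t_1\cdots t_k$ is the Thom class of the direct sum of these bundles. The Thom isomorphism gives
\begin{equation}\label{eq:product}
\omega^{\binom n2}\,(\omega')^{\binom n2}\,t_1\cdots t_k\ne0\quad\text{in }H^*\Big(Y,\bigcup_jY_j\Big).
\end{equation}

Now let $\varepsilon\le1/(10(n+1))$ and let $W$ be solvable, with solution $\diag(U,V)$. For the unscaled matrix $H$, \eqref{eq:real} holds with $1/10$ in place of $\varepsilon$. Apply Lemma~\ref{lem:vectors} to $P,U$ and to $S,V$. We obtain permutations $\kappa,\kappa'$ and continuous unit vectors $a_j\in L_j$, $b_j\in L_j'$ on $W$. Hence all $L_j$ and $L_j'$ are trivial over $W$, and $\omega$ and $\omega'$ vanish there.

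The vectors $a_j,b_j$ also trivialize $\Hom(L_j',L_j)$ over $W$. In this trivialization $\beta_j$ is the complex function
\[
z_j=a_j^HRb_j,\qquad|z_j|=\|\beta_j\|.
\]
So the restriction of $t_j$ is the pullback under $z_j$ of a generator of $H^2(\C,\C\setminus\{0\})$. Since $\|R\|\le1$, the number $z_j$ is within $1/6+1/6$ of the entry $(\kappa(j),\kappa'(j))$ of $U^HRV$. Every entry of that matrix is within $1/10$ of a real number. Therefore
\[
|\im z_j|<\tfrac16+\tfrac16+\tfrac1{10}<\tfrac12\qquad\text{on }W.
\]
It follows that $\re z_j\neq0$ on $W\cap Y_j$. Thus $z_j$ factors through the pair $(\C,\C\setminus\imath\mathbb R)$, whose second cohomology is zero. Hence $t_j$ restricts to zero in $H^2(W,W\cap Y_j)$.

The product \eqref{eq:product} has $n(n-1)+k$ factors, and Lemma~\ref{lem:cup} yields

\begin{Theorem}\label{thm:lower}
For each of the four classes, $0\le k\le n$ and $\varepsilon\le1/(10(n+1))$,
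\[
\tau_\varepsilon(\X_k)\ge n(n-1)+k.
\]
\end{Theorem}

The eigenvalues of this family are continuous functions of the input. So the obstruction is unrelated to the one for root finding.

The theorem also limits descent methods with several starting points. Let $\Phi_1,\dots,\Phi_\ell:\X_n\times[0,\infty)\to\G$ be continuous. Let $g_j(H,t)$ be the Frobenius distance from $\Phi_j(H,t)^HH\Phi_j(H,t)$ to $\Can$, and assume that it is nonincreasing in $t$. The set $W_j$ of those $H$ with $g_j(H,t)<\varepsilon$ for some $t$ is open. The suitable times form an interval for each $H\in W_j$, and each of them remains suitable near $H$. A partition of unity therefore gives a continuous choice of time, and hence a continuous $\varepsilon$-solution, on $W_j$. We obtain

\begin{Corollary}
If in this situation every $H\in\X_n$ has an index $j$ with $\lim_{t\to\infty}g_j(H,t)=0$, then $\ell\ge n^2+1$.
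\end{Corollary}

\subsection{Low accuracy}
Let $2\le r\le n$ and $(r-1)\varepsilon\le1$. Take equally spaced points $-1=\mu_1<\dots<\mu_r=1$, so that $\mu_{j+1}-\mu_j\ge2\varepsilon$. Fix positive multiplicities $n_1+\dots+n_r=n$. Let $R=0$, and let $P$ and $S$ range independently over the Hermitian matrices with these eigenvalues and multiplicities. This family lies in $\X_0$ and is a product of two flag manifolds.

On a solvable set we have $\|U^HPU-D\|<\varepsilon$ for some real diagonal $D$. By Weyl's inequality exactly $n_j$ diagonal entries of $D$ lie in $(\mu_j-\varepsilon,\mu_j+\varepsilon)$. Hence for $j<r$ the set
\[
I_j=\{i:\ d_i<(\mu_j+\mu_{j+1})/2\}
\]
has $\dim E_j=n_1+\dots+n_j$ elements, where $E_j$ is the sum of the first $j$ eigenspaces of $P$. The admissible matrices $D$ form a convex set, and none has a diagonal entry equal to this midpoint. So $I_j$ does not depend on $D$. An admissible $D$ stays admissible nearby, so $I_j$ is locally constant.

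A unit vector $x$ in the span of the columns $u_i$, $i\in I_j$, satisfies $x^HPx<\mu_j+2\varepsilon\le\mu_{j+1}$. It is therefore not orthogonal to $E_j$. Thus the projections of these columns form a continuous basis of $E_j$, and $\omega$ vanishes on the solvable set. The same holds for $\omega'$. By Lemma~\ref{lem:cup},
\[
\tau_\varepsilon(\X_0)\ge2\sum_{i<j}n_in_j=n^2-\sum_jn_j^2.
\]
Choose the $n_j$ as equal as possible. For $r=2$ the right-hand side is $\lfloor n^2/2\rfloor$. For $r=\min(n,\lfloor1/\varepsilon\rfloor+1)$ we have $\sum n_j^2\le n\lceil n/r\rceil\le\varepsilon n^2+n$. On the other hand, for $\varepsilon>1$ the identity is an $\varepsilon$-solution for every input, since $0\in\Can$. The case $n=1$ being trivial, we arrive at

\begin{Theorem}\label{thm:coarse}
For each of the four classes, $\tau_\varepsilon(\X_n)=0$ if $\varepsilon>1$, whereas
\[
\tau_\varepsilon(\X_n)\ge\max\big\{\lfloor n^2/2\rfloor,\ (1-\varepsilon)n^2-n\big\}\qquad\text{if }\varepsilon\le1 .
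\]
\end{Theorem}

\section{Algorithm with the least number of branchings}\label{sec:upper}

We choose one exact transformation for each input and show that it is continuous on the level sets of an integer-valued function. That function is always a sum of upper semicontinuous integer-valued functions, and we use the following observation repeatedly. If $A_i\to A$ within one level set of the sum, then each summand eventually has the same value at $A_i$ as at $A$. Indeed, no summand can eventually be larger at $A_i$, and the totals agree.

\subsection{Choice of eigenvectors}
The \emph{depth} $\delta(u)$ of a nonzero vector $u\in\C^m$ is the number of its leading zero entries. For a subspace $E$, let $E^{(j)}$ consist of the vectors in $E$ whose first $j$ entries vanish. Each quotient $E^{(j)}/E^{(j+1)}$ has dimension at most one. Thus, up to order, $E$ has exactly one orthonormal basis whose vectors have distinct depths and positive first nonzero entries. We call it the \emph{echelon basis}.

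Any orthonormal basis $\mathcal B$ of $E$ satisfies
\begin{equation}\label{eq:depth}
\sum_{u\in\mathcal B}\delta(u)=\sum_{j\ge1}\#(\mathcal B\cap E^{(j)})\le\sum_{j\ge1}\dim E^{(j)}.
\end{equation}
Equality means that each $E^{(j)}$ is spanned by vectors of $\mathcal B$. This happens exactly if $\mathcal B$ is the echelon basis up to unimodular factors.

For a normal matrix $A$ of order $m$, let the \emph{frame} of $A$ be the union of the echelon bases of its eigenspaces, and let $\delta(A)$ be the sum of the depths in the frame. By \eqref{eq:depth} for $E=\C^m$,
\[
0\le\delta(A)\le\binom m2 .
\]
Order the frame by decreasing real part of the eigenvalue, break ties by increasing depth, and break the remaining ties by decreasing imaginary part. Frame vectors of equal depth have different eigenvalues, so the order is well defined. Let $U(A)$ be the unitary matrix with these columns. It is essential that the depth is consulted before the imaginary part, since this allows eigenvalues to merge without a change of order.

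Let $A_i\to A$ be normal matrices. Consider any subsequence along which $U(A_i)$ converges, the depth of each column is constant, and the pattern of equalities among the real parts is constant. The limit columns form an orthonormal eigenbasis of $A$, and depths cannot decrease in the limit. Applying \eqref{eq:depth} in each eigenspace of $A$ gives $\delta(A_i)\le\delta(A)$. So $\delta$ is upper semicontinuous.

Suppose that $\delta(A_i)=\delta(A)$. Then every column keeps its depth in the limit, so its first nonzero entry stays positive. Also, equality holds in \eqref{eq:depth} for each eigenspace of $A$. The limit columns therefore form the frame of $A$.

Suppose in addition that $A_i$ and $A$ have equally many distinct real parts of eigenvalues. Then distinct real parts stay distinct in the limit. Two columns with equal real part and equal depth have different eigenvalues in the limit, because they belong to the frame of $A$. So the order is preserved and the limit is $U(A)$. By compactness of the unitary group we have proved

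\begin{Lemma}\label{lem:frame}
The function $\delta$ is upper semicontinuous on the normal matrices. If $A_i\to A$, $\delta(A_i)=\delta(A)$, and the eigenvalues of $A_i$ and $A$ have equally many distinct real parts, then $U(A_i)\to U(A)$.
\end{Lemma}

\subsection{The structure-preserving transformation}\label{sec:alg}
Let $H\in\X_k$ be as in \eqref{eq:block}. As $PR=RS$, the matrix $P$ commutes with $RR^H$ and $S$ commutes with $R^HR$. Hence
\[
A_+=(RR^H)^{1/2}+\imath P,\qquad A_-=(R^HR)^{1/2}+\imath S
\]
are normal, and they depend continuously on $H$. Let $\sigma_1\ge\dots\ge\sigma_\rho>0$ be the nonzero singular values of $R$, that is, the positive eigenvalues of the Hermitian part of $H$. Let $\nu$ be the number of distinct ones.

Put $U=U(A_+)=[u_1\ \cdots\ u_n]$. Define $V=[v_1\ \cdots\ v_n]$ by $v_j=R^Hu_j/\sigma_j$ for $j\le\rho$, and take the last $n-\rho$ columns of $U(A_-)$ as its remaining columns. These span $\ker R$. So $V$ is unitary and $U^HRV=\diag(\sigma_1,\dots,\sigma_\rho,0,\dots,0)$. The $u_j$ are eigenvectors of $P$ and the $v_j$ are eigenvectors of $S$. For $j\le\rho$ the two eigenvalues agree, since $SR^H=R^HP$. By \eqref{eq:blocks},
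\[
Z(H)=\diag(U,V)
\]
transforms $H$ exactly to canonical form, with $n_1=\rho$.

Now consider
\begin{equation}\label{eq:index}
\iota(H)=\delta(A_+)+\delta(A_-)+(k-\nu)\in\{0,1,\dots,n(n-1)+k\}.
\end{equation}
All three summands are upper semicontinuous. If $H_i\to H$ within a level set of $\iota$, each of them is eventually equal to its value at $H$. Constancy of $\nu$ means that no positive singular value tends to zero and no two distinct ones merge. So $\rho$ is eventually equal to its value at $H$, and Lemma~\ref{lem:frame} applies to both $A_+$ and $A_-$. Consequently $Z(H_i)\to Z(H)$.

Thus $Z$ is continuous on each of the $n(n-1)+k+1$ level sets of $\iota$. Combining Lemma~\ref{lem:cover} with Theorem~\ref{thm:lower}, we obtain the main result.

\begin{Theorem}[Topological complexity of the structured canonical forms]\label{thm:main}
Consider the normal Hamiltonian, skew-Hamiltonian, per-Hermitian or perskew-Hermitian matrices of order $2n$ and norm at most one which have at most $2k$ eigenvalues off the axis, $0\le k\le n$. For every $\varepsilon>0$, an $\varepsilon$-solution can be computed with $n(n-1)+k$ branchings. For $\varepsilon\le1/(10(n+1))$ no algorithm has fewer. In particular, for such $\varepsilon$,
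\[
\tau_\varepsilon(\X_n)=n^2 .
\]
\end{Theorem}

\subsection{Restrictions on the eigenvalues}
If $H$ has no eigenvalue on the axis, then $\rho=n$ and $A_-$ is not used. On such matrices $Z$ is continuous on the level sets of $\delta(A_+)+(n-\nu)$, and this function is at most $\binom n2+n-1$.

Next, restrict attention to matrices with simple eigenvalues. By the symmetry of the spectrum, a simple eigenvalue on the axis cannot leave it under a small structured perturbation. So $\rho$ is locally constant. The eigenvalues of $S$ on $\ker R$ are simple, and their eigenlines vary continuously. Let $\delta_0$ be the sum of the depths of $v_{\rho+1},\dots,v_n$. It is upper semicontinuous, and these vectors are continuous on its level sets. At most $n-j$ orthonormal vectors have depth $\ge j$, so
\[
\delta_0\le(n-1)+\dots+\rho=\binom n2-\binom\rho2 .
\]
As before, $Z$ is continuous on the level sets of $\delta(A_+)+\delta_0+(\rho-\nu)$. Since $\rho-\nu\le\max(\rho-1,0)\le\binom\rho2$, this function is at most $n(n-1)$.

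Conversely, take the family of Section~\ref{sec:high} with $k=0$ and with $S$ replaced by $-S$. It has simple eigenvalues, and the same argument shows that it needs $n(n-1)$ branchings. Altogether we have

\begin{Theorem}\label{thm:restricted}
Let $\X\subseteq\X_n$ be compact and $\varepsilon>0$.
\begin{enumerate}
\item If no matrix in $\X$ has an eigenvalue on the axis, then $\tau_\varepsilon(\X)\le(n-1)(n+2)/2$.
\item If all matrices in $\X$ have simple eigenvalues, then $\tau_\varepsilon(\X)\le n(n-1)$. For a suitable such $\X$, equality holds whenever $\varepsilon\le1/(10(n+1))$.
\end{enumerate}
\end{Theorem}

\section{Comparison with unstructured normal matrices}\label{sec:unstructured}

The transformation of Section~\ref{sec:alg} sorts the eigenvalues of the Hermitian part. By Theorem~\ref{thm:lower}, this costs no additional branching. We now show that the unstructured problem behaves differently.

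Let $\G$ be the unitary group of order $m$. Let $\mathcal N$ be the set of normal matrices of order $m$ and norm at most one. Let $\mathcal N'\subseteq\mathcal N$ consist of those with $m$ eigenvalues at mutual distance at least $1/(m+1)$. We write $\tau_\varepsilon$ if $\Can$ is the set of all diagonal matrices, and $\tau_\varepsilon^{\rm sort}$ if the real parts on the diagonal have to be nonincreasing.

\subsection{Sorted real parts}
Let $\nu$ now be the number of distinct real parts of the eigenvalues of $A$. By Lemma~\ref{lem:frame}, $U(A)$ is continuous on the level sets of $\delta(A)+(m-\nu)$. Hence $\tau^{\rm sort}_\varepsilon(\mathcal N)\le\binom m2+m-1$.

For the converse let $\varepsilon\le1/(10(m+1))$ and $Y=\Fl_m\times[-1,1]^{m-1}$. Put
\[
A=\sum_{j=1}^m(x_j+\imath j)\pi_j,\qquad x_1,\dots,x_{m-1}\in[-1,1],\quad x_m=0,
\]
and use the inputs $A/(m+1)\in\mathcal N'$. Let $Y_j=\{|x_j|>1/2\}$, and let $t_j\in H^1(Y,Y_j)$ be the pullback under $x_j$ of a generator of $H^1(\mathbb R,\mathbb R\setminus\{0\})$. By the K\"unneth formula, $\omega^{\binom m2}t_1\cdots t_{m-1}\ne0$.

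On a solvable set $W$, Lemma~\ref{lem:vectors} shows that $\omega$ vanishes. This does not use the sorting, so already $\tau_\varepsilon(\mathcal N')\ge\binom m2$. With sorting, $W$ is the disjoint union of the open sets $\{\kappa(j)<\kappa(m)\}$ and $\{\kappa(j)>\kappa(m)\}$. On the first we have $x_j>-1/5$, and on the second $x_j<1/5$. On each of them $x_j$ maps the points of $Y_j$ into a single open half-line, so $t_j$ restricts to zero. Lemma~\ref{lem:cup} gives $\tau_\varepsilon^{\rm sort}(\mathcal N')\ge\binom m2+m-1$.

\subsection{Arbitrary order}
If the order is free, the eigenvectors can be used to choose it. For a unit vector $u$, let $s_j(u)$ be the sum of the squared moduli of its first $j$ entries, and set
\[
h(u)=\max_{0\le j<m}\big(j-m^2s_j(u)\big).
\]
This is a continuous function of the line through $u$, and $h(u)\ge\delta(u)$. If $h(u)\ge j$ for an integer $j\ge1$, then $s_j(u)<1/m$. For $r\ge1$ orthonormal vectors with this property we get $r-1<\sum_u(1-s_j(u))\le m-j$. Therefore
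\begin{equation}\label{eq:count}
\text{at most $m-j$ vectors of an orthonormal basis satisfy }h(u)\ge j .
\end{equation}

Let $A\in\mathcal N'$. Order its frame lexicographically by increasing $(h(u),\re\lambda,\im\lambda)$, where $\lambda$ is the eigenvalue of $u$. Let $\nu_1$ be the number of distinct values $h(u)$ and $\nu_2\ge\nu_1$ the number of distinct pairs $(h(u),\re\lambda)$. On $\mathcal N'$ the eigenvalues and eigenlines can locally be labelled continuously. So the three summands of
\[
\iota(A)=\delta(A)+(m-\nu_1)+(m-\nu_2)
\]
are upper semicontinuous. On a level set of $\iota$, the depths and both patterns of ties are locally constant. Hence the ordered frame is continuous there.

It remains to bound $\iota$. Split the ordered frame into groups with equal $h$, of sizes $m_1,m_2,\dots$. If a group starts at position $p$, then $m-p+1$ vectors have at least its value of $h$. By \eqref{eq:count}, all members of the group have depth at most $p-1$. Summation gives $\delta(A)\le\binom m2-\sum_i\binom{m_i}2$. Also $m-\nu_2\le m-\nu_1=\sum_i(m_i-1)$. Thus
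\[
\iota(A)\le\binom m2+\sum_i\Big(2(m_i-1)-\binom{m_i}2\Big).
\]
A term of the sum equals $1$ if $m_i\in\{2,3\}$ and is nonpositive otherwise. So $\iota(A)\le\binom m2+\lfloor m/2\rfloor=\lfloor m^2/2\rfloor$. The results of this section are collected in

\begin{Theorem}\label{thm:unstructured}
For $\varepsilon\le1/(10(m+1))$,
\[
\tau_\varepsilon^{\rm sort}(\mathcal N)=\tau_\varepsilon^{\rm sort}(\mathcal N')=\frac{(m-1)(m+2)}2,
\qquad
\binom m2\le\tau_\varepsilon(\mathcal N')\le\Big\lfloor\frac{m^2}2\Big\rfloor .
\]
In particular, for $m\ge3$ sorting by real parts strictly increases the complexity on $\mathcal N'$.
\end{Theorem}

\section{Concluding Remarks}

At high accuracy, computing a transformation to any of the four structured canonical forms of order $2n$ takes exactly $n^2$ branchings. Of these, $n(n-1)$ are forced already by matrices with simple eigenvalues, and the other $n$ by collisions of eigenvalues on the axis.

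The count refers to the whole decision tree. A single run has to pass at least $\log_2(n^2+1)$ branchings in the worst case. The upper bounds say nothing about the arithmetic cost between the branchings.

Two values are left undetermined. One is $\tau_\varepsilon(\X_n)$ for $1/(10(n+1))<\varepsilon\le1$, which lies between the bounds of Theorems~\ref{thm:coarse} and~\ref{thm:main}. The other is the complexity of the unstructured problem with a free order of the eigenvalues.

\end{document}
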